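# Nonlinear Convolutive ICA: Separability under Smooth Mixing with Fading Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of independent signals from a mixture that is both nonlinear and convolutive. Mixing and demixing may be performed by any smooth invertible systems whose memory fades exponentially, with uniform bounds. The sources are scalar, stationary and weakly mixing, with finite variance and a score whose derivatives decay at a summable polynomial rate in the lag. We introduce the *far field* of a source, which is the Hessian of its log density taken modulo exponentially decaying sequences. When every source has a non-degenerate far field, we show that any such system with mutually independent outputs is a linear filter placed between two systems that treat the channels separately. The sources are then separable if and only if no two of them can be recoded as Gaussian processes whose spectra have a meromorphic ratio. In the opposite direction, a single source whose score has fading memory makes separation impossible. Within our regularity conditions, these results give a complete answer for Gaussian sources and for fractionally integrated noises.

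# Chapter 1. Introduction

In blind source separation, we observe a mixture of independent signals and try to undo the mixing without knowing how it was done. The usual approach is to minimise a contrast function that vanishes when the outputs are independent. This can succeed only if independence forces the outputs to be the sources. For instantaneous linear mixing, the theorems of Darmois [7] and Comon [6] provide that guarantee, and Gretton, Herbrich and Smola [9] relied on it when they introduced the kernel covariance and the kernel mutual information.

Their study points to two ways in which real mixtures depart from this model: reverberation gives the mixing a memory, and the mixing need not be linear. Its closing sections propose measuring dependence between vectors of lagged outputs. They also suggest, following [13], that temporal dependence may be what makes general nonlinear mixtures separable. This has since been confirmed for mixing without memory [10, 15, 20].

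We address the two difficulties together. Our *systems* are smooth, time invariant maps between signals, with derivatives that are uniformly bounded and decay exponentially in the lag. They need not be causal, and have no prescribed functional form. Our sources are *admissible*: scalar, stationary and weakly mixing, with finite variance and a regular score (Definition 2.1.2). We prove three results.

- Suppose that every source has *long reach*, which means roughly that no localised change to the signal has only a localised effect on its score. Then every invertible system with mutually independent outputs can be written $\Gamma\circ A\circ\Lambda$, where $A$ is linear and $\Gamma,\Lambda$ act on each channel separately (Theorem 4.1.1).
- Sources with long reach are separable if and only if no two are *Gaussian twins*, meaning that they can be recoded as Gaussian processes whose spectra have a meromorphic ratio (Theorem 4.2.2).
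- If the score of even one source has fading memory, the sources are not separable (Theorem 4.3.1). This applies to invertible ARMA sources with regular innovations, Gaussian or not.

Thus the short range dependence that suffices for instantaneous nonlinear ICA is inadequate once the mixing has memory, whereas dependence that outlasts this memory can be enough. As an illustration, take fractionally integrated noises with regular innovations and exponents $0\le d_k<1/2$. These are separable exactly when every exponent is positive and no two Gaussian sources share an exponent (Corollary 4.4.2). To our knowledge, ours is the first separability theorem for general nonlinear systems with infinite two-sided memory that uses only the independence of stationary sources.

The problem is stated in Chapter 2, where earlier work is also reviewed. Chapter 3 introduces the far field, and shows that nonlinear systems act on it linearly. The main results are in Chapter 4, and their limitations are discussed in Chapter 5. Technical proofs are collected in Appendix A.

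# Chapter 2. ICA with nonlinear convolutive mixing

In this chapter, we specify the systems and sources that we consider (Section 2.1), and describe what is known about related mixing models (Section 2.2).

## 2.1 Problem statement

Fix $\gamma>1$, and write $w_t:=(1+|t|)^{-\gamma}$. Signals belong to the Banach space
$$\Omega:=\Big\{a\in\mathbb R^{\mathbb Z}:\ \sum_t w_t|a_t|<\infty\Big\}.$$
The finitely supported signals are dense in $\Omega$, and a stationary process with finite mean lies in $\Omega$ almost surely. For $a=(a^1,\dots,a^n)\in\Omega^n$, an index $s$ or $t$ may stand for a channel together with a time. Distances between indices refer to time alone, and $\partial_s$ is the derivative with respect to the sample $a_s$.

**Definition 2.1.1 (Systems with fading memory).** A *fading matrix* is a family of continuous functions $T_{ts}$ on $\Omega^n$, with continuous partial derivatives of all orders, having the following property. For each $l\ge0$ there are $C_l,c_l>0$ such that, for all $a$ and all indices,
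$$|\partial_{s_1}\cdots\partial_{s_l}T_{ts}(a)|\le C_l\exp\big(-c_l\operatorname{diam}\{t,s,s_1,\dots,s_l\}\big).\tag{2.1.1}$$
A *system* is a continuous map $F:\Omega^n\to\Omega^n$ that commutes with time shifts, and whose Jacobian $DF=(\partial_sF_t)$ is a fading matrix. It is *invertible* if it has an inverse that is also a system. It is *componentwise* if its $k$th output depends only on its $k$th input, for each $k$.

This is a smooth, two-sided form of fading memory [3]. One example of an invertible system is a linear filter whose impulse response decays exponentially and whose transfer matrix is non-singular on the unit circle. Another is an instantaneous diffeomorphism which, together with its inverse, has bounded derivatives of every positive order. Any composition of these is again an invertible system.

**Definition 2.1.2 (Admissible source).** A real process $S=(S_t)_{t\in\mathbb Z}$ is *admissible* if it is stationary and weakly mixing, has finite variance, and has a *score* $\psi$ in the following sense. The map $\psi:\Omega\to\Omega$ is continuous and commutes with shifts, and
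$$\mathbf E[\partial_tf(S)]=-\mathbf E[f(S)\psi_t(S)]\tag{2.1.2}$$
for every smooth function $f$ of finitely many samples that is bounded with bounded derivatives. Moreover, the *Hessian* $H_{ts}:=\partial_s\psi_t$ exists, is continuous, and satisfies $|H_{ts}(a)|\le Cw_{t-s}$.

Thus $\psi_t$ is the logarithmic derivative of the density of $S_t$ given all the other samples, and $H_{ts}$ measures conditional dependence between times $t$ and $s$.

We observe $F(S)$, where $S=(S^1,\dots,S^n)$ consists of $n\ge2$ independent admissible sources and $F$ is an unknown invertible system. After applying an invertible demixing system, we obtain $U=\Phi(S)$, where $\Phi$ is the composition of the two.

**Definition 2.1.3 (Separability).** The sources are *separable* if every invertible system $\Phi$ for which $U^1,\dots,U^n$ are mutually independent processes is a componentwise system followed by a permutation of the channels.

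These two ambiguities cannot be removed, since both preserve independence. No assumption is made on the distribution of $U$ besides independence.

Mutual independence can be expressed through the kernel covariance of [9]. With Gaussian kernels, the kernel covariance between two random vectors is zero if and only if they are independent (see also [2]). The outputs are therefore mutually independent exactly when this contrast vanishes between each finite window of $U^j$ and the same window of the remaining outputs, for every $j$. For separable sources, every zero of this family of contrasts is a solution to the separation problem.

## 2.2 Review of separability results

For linear mixing with memory, two routes to separation are known. One uses non-Gaussianity [23], and the other uses differences between the source spectra [14]. Our twin condition is of the same kind as these. Particular nonlinear structures, such as a linear filter followed by distortion at each sensor, are treated in [1].

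For general nonlinear mixing, independence at a single time is insufficient [16]. Temporal dependence was exploited in [11, 21], and separability was proved by Hyvärinen and Morioka [15], Hälvä *et al.* [10], and Schell and Oberhauser [20]. These theorems concern a smooth invertible map applied to each sample separately. They require a mixed derivative of the log density between two times to be non-degenerate. Related results hold for two views of the sources [8], and for analytic instantaneous mixing of Laplace-like sources [17].

Some nonlinear models with memory have also been studied. The innovations of a nonlinear autoregression are identified in [18], using non-stationarity or an auxiliary variable. Markov latent dynamics observed through a finite causal context are considered in [5].

We borrow two ideas from this literature. The first is that independence makes the Hessian of a log density diagonal [22]. The second is that the Jacobian of an instantaneous map drops out of the mixed derivative between two different times [15]. When the mixing has memory, this cancellation fails at every finite lag, and we must pass to infinite lags instead.

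# Chapter 3. The far field

In this chapter, we isolate the part of the temporal dependence that no system can create or remove. We define it in Section 3.1, and describe how it transforms in Section 3.2.

## 3.1 Definitions

Let $\mathcal E$ be the set of real sequences that decay exponentially in both directions. We write convolution as a product, and identify a sequence $p$ with the matrix $(p_{t-s})$, so that $p^\top$ is the reversed sequence. For $p\in\mathcal E$, the transform $\hat p(z):=\sum_tp_tz^t$ is analytic near the unit circle. Hence $\mathcal E$ is a commutative ring without zero divisors, and $p$ is invertible in $\mathcal E$ when $\hat p$ has no zero on the circle.

**Lemma 3.1.1 (Cancellation).** *If $p\in\mathcal E$ is non-zero, $m\in\ell^1$, and $pm\in\mathcal E$, then $m\in\mathcal E$.*

*Proof.* On the unit circle, $\hat m$ agrees with a quotient of analytic functions. Since $\hat m$ is bounded, this quotient has no pole there. □

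The quotient space $\mathcal M:=\ell^1/\mathcal E$ is a module over $\mathcal E$. By the lemma, a product of an element of $\mathcal E$ and an element of $\mathcal M$ is zero only if one of the factors is zero. We use this fact repeatedly.

**Definition 3.1.2 (Far field, long reach, and short memory).** The *far field* of an admissible source at a finitely supported signal $v$ is the map
$$J(v):\mathcal E\to\mathcal M,\qquad J(v)\alpha:=H(v)\alpha\ \bmod\mathcal E.$$
The source has *long reach* if $J(v)$ is injective for $v=0$, and also for a set of finitely supported $v$ that is dense in $\Omega$. It has *short memory* if its score $\psi$ is a system.

The reference level $0$ may be replaced by any constant, by adding a constant to the source. A source with short memory has $J(v)=0$ for every $v$.

The matrix $H(0)$ is a convolution. We write $m\in\mathcal M$ for its class, so that $J(0)\alpha=\alpha m$. A source with long reach has $m\neq0$.

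## 3.2 The effect of a system on the far field

We collect the scores of the $n$ sources into one map $\psi$, whose Hessian $H$ is block diagonal with blocks $H_k(a^k)$. Given an invertible system $\Phi$, let $B(a):=D\Phi(a)^{-1}$. This is a fading matrix.

**Lemma 3.2.1 (Score of the outputs).** *The process $U=\Phi(S)$ satisfies (2.1.2) with the continuous, square integrable score $\chi$ given by*
$$\chi_t(\Phi(a))=\sum_s\big(B_{st}(a)\psi_s(a)+\partial_sB_{st}(a)\big).\tag{3.2.1}$$
*For bounded $a$, its Hessian is*
$$\widetilde H(\Phi(a))=B(a)^\top H(a)B(a)+Z(a),\qquad|Z_{ts}(a)|\le C(1+\|a\|_\infty)e^{-c|t-s|}.\tag{3.2.2}$$
*If the channels of $U$ are mutually independent, then $\widetilde H$ is block diagonal.*

The proof is in Appendix A.2.

Let $\Pi_j$ be the projection onto channel $j$, and define
$$Q(a):=B(a)\Pi_jB(a)^{-1},$$
where we suppress the dependence on $j$. This fading matrix projects onto those perturbations of the sources that change only output $j$. We write $Q_{ik}$ for its block from channel $k$ to channel $i$. By shift invariance, each $Q_{ik}(0)$ is an element of $\mathcal E$.

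For any fading matrix $T$ and finitely supported $a$, the case $l=1$ of (2.1.1) gives
$$|T_{ts}(a)-T_{ts}(0)|\le C_a\,e^{-c(|t|+|s|)}.\tag{3.2.3}$$
We call a matrix with such a bound *localised*. A localised matrix maps polynomially bounded sequences into $\mathcal E$, and is compact on $\ell^2$.

**Proposition 3.2.2 (The far field transforms linearly).** *Suppose that the channels of $\Phi(S)$ are mutually independent. For all $i,k$, all finitely supported $a$, and all $\alpha\in\mathcal E$,*
$$H_i(a^i)Q_{ik}(a)\alpha-Q_{ki}(0)^\top H_k(a^k)\alpha\in\mathcal E.\tag{3.2.4}$$
*The exponential bound is uniform when $a$ and $\alpha$ range over bounded sets of signals supported in a fixed finite window. In particular,*
$$J_i(a^i)\,Q_{ik}(a)=Q_{ki}(0)^\top J_k(a^k).\tag{3.2.5}$$

*Proof.* Let $Y:=Q^\top H-HQ$. Then
$$B^\top YB=\Pi_jB^\top HB-B^\top HB\,\Pi_j=Z\Pi_j-\Pi_jZ,$$
by (3.2.2) and because $\widetilde H$ commutes with $\Pi_j$. Hence the entries of $Y(a)$ decay exponentially away from the diagonal. Now
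$$H(a)Q(a)-Q(0)^\top H(a)=\big(Q(a)-Q(0)\big)^\top H(a)-Y(a).$$
By (3.2.3), the right hand side maps $\mathcal E^n$ into $\mathcal E^n$, with the stated uniformity. Its $(i,k)$ block gives (3.2.4). □

The nonlinear projection $Q(a)$ therefore acts on the far field through a fixed linear filter, which does not depend on $a$.

# Chapter 4. Conditions for separability

In this chapter, we first reduce the nonlinear problem to a linear one (Section 4.1), and then obtain the exact condition for sources with long reach to be separable (Section 4.2). Sources with short memory are treated in Section 4.3, and two families of examples in Section 4.4.

## 4.1 Reduction to linear mixing

**Theorem 4.1.1 (Independence forces linear mixing).** *Let $S^1,\dots,S^n$ be independent admissible sources with long reach. Let $\Phi$ be an invertible system such that the channels of $\Phi(S)$ are mutually independent. Then*
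$$\Phi=\Gamma\circ A\circ\Lambda,$$
*where $A:=D\Phi(0)$ is an invertible linear filter, and $\Gamma,\Lambda$ are componentwise invertible systems. If source $k$ has a constant Hessian, then $\Lambda_k$ may be taken to be the identity.*

Let $\mathcal D_k$ be the set of finitely supported $v$ at which $J_k(v)$ is injective. Setting $a=0$ in (3.2.5), we find
$$Q_{ik}(0)\,m_i=Q_{ki}(0)^\top m_k.\tag{4.1.1}$$
Thus $Q_{ik}(0)\ne0$ if and only if $Q_{ki}(0)\neq0$. We say that source $k$ is *coupled* if these entries are non-zero for some output $j$ and some $i\ne k$.

The main step is to find coordinates in which the far field of a coupled source is constant. This requires division by filters that may vanish on the unit circle, which the following lemma provides. It is proved in Appendix A.3.

**Lemma 4.1.2 (Division by a filter).** *Let $T$ be a single-channel fading matrix, and let $p\in\mathcal E$ be non-zero. Suppose that, for a dense set of $v$, we have $T(v)y=0$ for every polynomially bounded sequence $y$ with $py=0$. Then $T=T'p$ for a unique fading matrix $T'$.*

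**Lemma 4.1.3 (Linear coordinates for a coupled source).** *If source $k$ is coupled, there is an invertible single-channel system $\Lambda_k$ with $\Lambda_k(0)=0$ such that*
$$J_k(v)\alpha=\big(D\Lambda_k(v)\alpha\big)\,m_k\tag{4.1.2}$$
*for all finitely supported $v$ and all $\alpha\in\mathcal E$.*

*Proof.* Choose $j$ and $i\neq k$ such that $p:=Q_{ik}(0)$ and $q:=Q_{ki}(0)$ are non-zero. Let $L(v)$ and $R(v)$ be the blocks $Q_{ik}$ and $Q_{ki}$, evaluated at the signal that equals $v$ in channel $k$ and zero in the other channels.

*Step 1: two identities.* Let $v$ be finitely supported. By (3.2.5),
$$(L(v)\alpha)m_i=q^\top J_k(v)\alpha.$$
We multiply by $p$, substitute $pm_i=q^\top m_k$ from (4.1.1), and cancel $q^\top$. This gives
$$(L(v)\alpha)\,m_k=p\,J_k(v)\alpha.\tag{4.1.3}$$
In particular, $L(v)$ is injective on $\mathcal E$ when $v\in\mathcal D_k$.

Next, (3.2.5) with $i$ and $k$ exchanged gives $J_k(v)R(v)\alpha=p^\top\alpha m_i$. The right hand side does not depend on $v$, so both sides equal the value $q\alpha m_k$ taken at $v=0$. Replacing $\alpha$ by $R(v)\alpha$ in (4.1.3), and cancelling $m_k$, we obtain
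$$L(v)R(v)=pq.\tag{4.1.4}$$

*Step 2: division.* Let $v\in\mathcal D_k$, and let $y$ be polynomially bounded with $qy=0$. The sequence $R(v)y=(R(v)-q)y$ lies in $\mathcal E$ by (3.2.3), and $L(v)$ annihilates it by (4.1.4). Hence $R(v)y=0$. Lemma 4.1.2 now gives $R=Wq$ for a fading matrix $W$, with $W(0)=I$. Cancelling $q$ from each row of (4.1.4) leaves
$$L(v)W(v)=p.$$

For finitely supported $v$, the matrix $W(v)-I$ is localised. A null vector of $W(v)$ in $\ell^2$ therefore lies in $\mathcal E$. It is also annihilated by $p$, and so it is zero. By the Fredholm alternative, $W(v)$ is invertible on $\ell^2$.

Now let $y$ be polynomially bounded with $p^\top y=0$. Then $L(v)^\top y=(L(v)-p)^\top y$ lies in $\mathcal E$, and is annihilated by $W(v)^\top$. Hence $L(v)^\top y=0$. Applying Lemma 4.1.2 to $L^\top$, we get $L=pN$ for a fading matrix $N$.

It follows that $N(v)W(v)=W(v)N(v)=I$, first for finitely supported $v$, and then for all $v$ by continuity. Cancelling $p$ in (4.1.3) gives
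$$J_k(v)\alpha=(N(v)\alpha)\,m_k.$$
By the uniqueness in Lemma 4.1.2, $N$ inherits the shift invariance of $L$.

*Step 3: integration.* It remains to show that $N$ is the Jacobian of an invertible system. Take a closed polygonal path among the signals supported in a fixed finite window, and integrate (3.2.4) along it, with $\alpha=dv$. Since $H_k=D\psi^k$, we have $\oint H_k(v)\,dv=0$. The uniformity in Proposition 3.2.2 therefore yields
$$H_i(0)\oint L(v)\,dv\in\mathcal E.$$
The integral belongs to $\mathcal E$, and $m_i\ne0$, so the integral is zero. Hence $\oint N(v)\,dv=0$.

Define
$$\Lambda_k(v):=\int_0^1N(\lambda v)v\,d\lambda.$$
Path independence gives $D\Lambda_k=N$ at finitely supported signals, and thus everywhere by continuity. So $\Lambda_k$ is a system.

On $\ell^\infty$, the map $\Lambda_k$ is continuously differentiable, and its derivative has the uniformly bounded inverse $W$. The Hadamard–Lévy theorem [19] states that a $C^1$ map between Banach spaces with this property is a global diffeomorphism. The inverse map has Jacobian $W\circ\Lambda_k^{-1}$. It is therefore Lipschitz in the norm of $\Omega$, and extends to an inverse on $\Omega$. Differentiating the formula for its Jacobian gives (2.1.1) by induction on $l$. □

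*Proof of Theorem 4.1.1.* Take $\Lambda_k$ from Lemma 4.1.3 when source $k$ is coupled, and let it be the identity otherwise. If $H_k$ is constant, then (4.1.2) gives $D\Lambda_k=I$, which proves the last statement of the theorem.

Write $N:=D\Lambda$, with diagonal blocks $N_k$. We claim that, for each output $j$,
$$N(a)Q(a)=Q(0)N(a).\tag{4.1.5}$$
By continuity, it suffices to check each block when $a^k\in\mathcal D_k$ for all $k$. There are three cases.

- If sources $i$ and $k$ are both coupled (possibly $i=k$), then (4.1.2), (3.2.5) and (4.1.1) give
$$(N_iQ_{ik}(a)\alpha)\,m_i=Q_{ki}(0)^\top(N_k\alpha)\,m_k=(Q_{ik}(0)N_k\alpha)\,m_i,$$
and we cancel $m_i$.
- If $i\ne k$ and one of the two is not coupled, then $Q_{ik}(0)=Q_{ki}(0)=0$. By (3.2.5) and the injectivity of $J_i(a^i)$, we also have $Q_{ik}(a)=0$.
- If $i=k$ is not coupled, then $Q_{kk}(0)$ is an idempotent of $\mathcal E$, and so equals $0$ or $1$. By (3.2.5) and injectivity, $Q_{kk}(a)=Q_{kk}(0)$.

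This proves the claim. Since $Q=B\Pi_jB^{-1}$ and $Q(0)=A^{-1}\Pi_jA$, equation (4.1.5) says that $AN(a)B(a)$ commutes with every $\Pi_j$. This matrix is the Jacobian of the invertible system $A\circ\Lambda\circ\Phi^{-1}$ at the point $\Phi(a)$. That system is therefore componentwise, and we take $\Gamma$ to be its inverse. □

## 4.2 Gaussian twins

**Definition 4.2.1 (Gaussian twins).** Sources $i\ne k$ are *Gaussian twins* if there are invertible single-channel systems $\Lambda_i,\Lambda_k$ such that $\Lambda_i(S^i)$ and $\Lambda_k(S^k)$ are Gaussian processes, with autocovariance sequences $c_i,c_k$ satisfying
$$pc_i=qc_k$$
for some non-zero $p,q\in\mathcal E$.

In terms of the spectral measures, this relation reads $\hat p\,dF_i=\hat q\,dF_k$.

**Theorem 4.2.2 (Separability of sources with long reach).** *Independent admissible sources with long reach are separable if and only if no two of them are Gaussian twins. More precisely, in the setting of Theorem 4.1.1, any two sources that enter the same output are Gaussian twins, by means of the systems $\Lambda_k$ of that theorem.*

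We use a form of the Darmois–Skitovich theorem for linear filters. For completeness, a proof is given in Appendix A.4.

**Lemma 4.2.3 (Linear convolutive mixing).** *Let $G$ have independent stationary channels, with finite variance and atomless spectral measures. Let $A$ be an invertible matrix over $\mathcal E$ such that $AG$ has mutually independent channels, and put $Q:=A^{-1}\Pi_jA$. If $i\ne k$ and $Q_{ik}\ne0$, then $G^k$ is Gaussian and $Q_{ik}c_k=Q_{ki}^\top c_i$.*

*Proof of Theorem 4.2.2.* Suppose that output $j$ depends on sources $i\neq k$. By Theorem 4.1.1, both $A_{ji}$ and $A_{jk}$ are non-zero. Choose $l$ with $(A^{-1})_{lj}\ne0$. Then $Q_{li}(0)=(A^{-1})_{lj}A_{ji}\neq0$. By (4.1.1) we have $Q_{il}(0)\ne0$, and hence $(A^{-1})_{ij}\ne0$. Thus $Q_{ik}(0)\neq0$, and so also $Q_{ki}(0)\ne0$.

The channels of $G:=\Lambda(S)$ are independent and have finite variance. Their spectral measures have no atoms, because the sources are weakly mixing. The channels of $AG=\Gamma^{-1}(U)$ are independent as well. Lemma 4.2.3, applied to $(i,k)$ and to $(k,i)$, shows that the two sources are twins.

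If there are no twins, each row of the invertible matrix $A$ therefore has exactly one non-zero entry. Then $\Phi$ is componentwise up to a permutation.

Conversely, let sources $i$ and $k$ be twins, with Gaussian recodings $G^i$ and $G^k$. Each has a square integrable score by Lemma 3.2.1, and $\operatorname{cov}(\chi_0,G_t)=-\delta_{t0}$. Integration against Lebesgue measure is thus a bounded functional on $L^2(F_i)$ and on $L^2(F_k)$. It follows that the absolutely continuous parts of $F_i$ and $F_k$ have densities that are positive almost everywhere.

Since the spectral measures have no atoms, we may cancel the common zeros of $\hat p$ and $\hat q$ on the circle. The ratio $\hat p/\hat q$ is positive almost everywhere, so $\hat p+\hat q$ then has no zero on the circle. Hence the linear map
$$(G^i,G^k)\mapsto\big(G^i+G^k,\ \ p^\top G^i-q^\top G^k\big)$$
is an invertible system. Its outputs are jointly Gaussian, with cross-covariance $pc_i-qc_k=0$. They are therefore independent, although the first depends on both sources. □

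## 4.3 Sources with short memory

We now show that a condition on the dependence at long lags cannot be avoided.

**Theorem 4.3.1 (Short memory prevents separation).** *Let $S^1,\dots,S^n$ be independent admissible sources, with $n\ge2$. If one of them has short memory, then they are not separable. Indeed, there is an invertible system that preserves the distribution of $S$, and has an output depending on two of the sources.*

The proof may be found in Appendix A.5. We move the source with short memory along a flow that preserves its distribution, at a speed controlled by a second source. This extends to processes the measure preserving constructions of [4, 16]. The flow is built from the score, which is why it has fading memory when the score does.

## 4.4 Examples

For the following two families, every source has either short memory or long reach, so our results decide every case.

**Corollary 4.4.1 (Gaussian sources).** *Let $n\ge2$ independent, centred, stationary Gaussian sources have integrable spectral densities $1/\hat\pi_k$, where $|\pi_k(t)|\le Cw_t$. They are separable if and only if no $\pi_k$ lies in $\mathcal E$, and there is no relation $p\pi_i=q\pi_k$ with $i\ne k$ and non-zero $p,q\in\mathcal E$.*

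*Proof.* These sources are admissible, and Gaussian integration by parts gives the score $\psi^k(a)=-\pi_ka$. If $\pi_k\in\mathcal E$, the source has short memory, and Theorem 4.3.1 applies. Otherwise it has long reach, by Lemma 3.1.1. The Hessians are constant, so Theorem 4.2.2 applies with $\Lambda$ the identity. □

Our second family is the standard model for long memory [12]. Call an i.i.d. innovation sequence *regular* if it has zero mean, finite variance, and density $e^{-V}$, where $V$ is smooth, all its derivatives of order at least two are bounded, and $V''(0)\ne0$. Gaussian and logistic innovations are regular, as are Student innovations with more than two degrees of freedom.

**Corollary 4.4.2 (Fractionally integrated sources).** *Let $n\geq2$ independent sources be obtained by passing regular innovations through the causal filters $(1-z)^{-d_k}$, where $0\le d_k<1/2$. They are separable if and only if every $d_k$ is positive, and no two sources with Gaussian innovations have the same exponent.*

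The proof is in Appendix A.6. In particular, any number of identically distributed non-Gaussian sources of this kind are separable, however small their common exponent $d>0$ may be.

# Chapter 5. Conclusions

For admissible sources and smooth invertible systems with exponentially fading memory, we have shown that separability depends on the behaviour of the sources at long lags. If one score has fading memory, no independence contrast can identify the sources. If every source has long reach, the nonlinear problem reduces to the linear one, and only Gaussian twins can be confused. This supports the proposal in [9] to apply kernel contrasts to vectors of lagged outputs, and indicates that the lags should extend beyond the memory of the mixing.

Our results have several limitations. Short memory and long reach do not exhaust the admissible sources, and we have not settled the intermediate cases. The bounds in (2.1.1) are uniform, the sources are scalar, and the observations are free of noise. Our theorems do not contain those of [10, 15, 20], which need much less temporal dependence because they exclude memory in the mixing. Finally, we have proved identifiability only, and give neither an algorithm nor a finite sample guarantee.

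Two extensions seem of particular interest. The first is to find how long a recording must be for a given accuracy. The second is to decide whether pairwise independence of the output processes suffices when $n>2$, as it does for instantaneous linear mixing. This would justify the direct use of the pairwise contrasts of [9].

# Appendix A. Proofs

## A.1 Calculus on the signal space

Let $f$ be continuous on $\Omega^n$, with continuous partial derivatives satisfying $|\partial_sf|\le Cw_s$. Then
$$f(a)-f(b)=\int_0^1\sum_s\partial_sf\big(b+\lambda(a-b)\big)\,(a-b)_s\,d\lambda.\tag{A.1.1}$$
This is elementary when $a-b$ is finitely supported. The general case follows by truncation and dominated convergence.

Consequently, systems are Lipschitz on $\Omega^n$, map bounded signals to bounded signals, and obey the chain rule. Products of fading matrices are fading, as is the composition of a fading matrix with a system. Indeed, each derivative of such an expression is a sum, over internal indices, of products of bounds (2.1.1) whose index sets form a connected family. Such a sum decays exponentially in the diameter of the remaining indices.

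Applying (A.1.1) to the score gives
$$|\psi_t(a)|\le C\Big(1+\sum_sw_{t-s}|a_s|\Big).$$
Hence $\psi_t(S)$ is square integrable, and $\psi(a)$ is bounded when $a$ is bounded. On bounded subsets of $\Omega$, the score grows at most polynomially in $t$.

Finally, test (2.1.2) with a function of $a_t$ multiplied by a function of the other samples. This shows that the conditional law $\nu$ of $S_t$, given the other samples, satisfies $\nu'=\psi_t\nu$ in the sense of distributions. It therefore has a positive density proportional to $\exp\int\psi_t\,da_t$. We draw two conclusions.

- Equation (2.1.2) holds for every $f$ that is continuously differentiable in $a_t$, with $f(S)$ and $\partial_tf(S)$ square integrable.
- Adding a finitely supported signal preserves the null sets of the law of $S$. The support of this law is thus invariant under a dense set of translations, and so is all of $\Omega$.

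## A.2 Score of the outputs

In this section, we prove Lemma 3.2.1. The series (3.2.1) converges in $L^2$, and uniformly on bounded sets. Let $g$ be a smooth function of finitely many samples, with bounded derivatives. The chain rule gives
$$(\partial_tg)\circ\Phi=\sum_sB_{st}\,\partial_s(g\circ\Phi).$$
Applying (2.1.2) to each function $B_{st}\cdot(g\circ\Phi)$, and summing over $s$, we find
$$\mathbf E[\partial_tg(U)]=-\mathbf E[g(U)\chi_t(U)].$$

A change in the output sample with index $t'$ moves $a$ along the column $B_{\cdot t'}$. Differentiating (3.2.1) in this direction gives (3.2.2), with
$$Z_{tt'}=\sum_{s,s'}B_{s't'}\big(\psi_s\,\partial_{s'}B_{st}+\partial_{s'}\partial_sB_{st}\big).$$
The bound on $Z$ follows from (2.1.1), since $|\psi_s(a)|\le C(1+\|a\|_\infty)$.

Now suppose that the outputs are independent, and that $t$ belongs to channel $j$. Let $g_1$ be a test function of $U^j$, and $g_2$ a test function of the other outputs. Then
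$$\mathbf E[g_1g_2\chi_t]=-\mathbf E[\partial_tg_1]\,\mathbf E[g_2]=\mathbf E[g_1\chi_t]\,\mathbf E[g_2].$$
Hence $\chi_t(U)$ is almost surely a function of $U^j$. The law of $U$ is a product measure, and it has full support because $\Phi$ is a homeomorphism. Since $\chi_t$ is continuous, it depends only on channel $j$ at every point. □

## A.3 Division by a filter

In this section, we prove Lemma 4.1.2. Write $r:=p^\top$. Let $\lambda$ be a zero of $\hat r$ on the unit circle, and let $l$ be less than its multiplicity. The sequence $y_s=s^l\lambda^s$ satisfies $py=0$, as do its real and imaginary parts.

By continuity, $T(v)y=0$ for all $v$, and the same then holds for every partial derivative of $T$. So if $\beta$ is a row of $T$, or of one of its derivatives, then $\hat\beta/\hat r$ is analytic across the circle. Denote its coefficient sequence by $\beta'$.

Let $g_+$ and $g_-$ be the Laurent coefficients of $1/\hat r$ on thin annuli just outside and just inside the circle. Then $\beta'=g_+\beta=g_-\beta$, and $|g_\pm(s)|\le C_\epsilon e^{\mp\epsilon s}$ for every small $\epsilon>0$. Using $g_+$ when $s\ge t$, and $g_-$ when $s<t$, we obtain
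$$|\beta'_s|\le C_\epsilon\,e^{-\epsilon|s-t|}\sum_ue^{\epsilon|u-t|}|\beta_u|.\tag{A.3.1}$$

Define $T'$ by dividing each row of $T$ in this way, so that $T=T'p$. The series $g_+\beta$ may be differentiated term by term. Applying (A.3.1) to row $t$ of each derivative of $T$, with $\epsilon$ small compared with the corresponding $c_l$, proves (2.1.1) for $T'$. Uniqueness holds because $\mathcal E$ has no zero divisors. □

## A.4 Linear convolutive mixing

In this section, we prove Lemma 4.2.3, by a characteristic function argument of the classical kind [7]. Let $G'$ be an independent copy of $G$. For $x,u,v\in\mathcal E^n$, define
$$\phi(x):=\mathbf Ee^{\mathrm i\langle x,G\rangle},\qquad K_x(u,v):=\mathbf E\big[\langle u,G-G'\rangle\langle v,G-G'\rangle e^{\mathrm i\langle x,G+G'\rangle}\big].$$

Let $P$ be either a channel projection or $Q^\top$. In both cases, the family $\{\langle Px,G\rangle\}_x$ is independent of the family $\{\langle(I-P)x,G\rangle\}_x$. Thus $K_x(Pu,(I-P)v)$ is a product of two expectations, each of which vanishes by exchanging $G$ and $G'$. It follows that
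$$K_x(Pu,v)=K_x(u,Pv)=K_{Px}(Pu,v)\,\phi\big((I-P)x\big)^2.\tag{A.4.1}$$

Take $u:=\Pi_kQ^\top\Pi_iy$ for any $y\in\mathcal E^n$, and let $x$ be supported in channel $k$, so that $\Pi_ix=0$. Repeated use of (A.4.1) gives
$$K_x(u,u)=K_x(\Pi_iy,Q^\top u)=K_0(\Pi_iy,Q^\top u)\,\phi(x)^2=K_0(u,u)\,\phi(x)^2.$$
Setting $x=\lambda u$, we see that the characteristic function $\varphi$ of $\langle u,G\rangle$ satisfies
$$\varphi'^2-\varphi\varphi''=\sigma^2\varphi^2,$$
where $\sigma^2$ is the variance of $\langle u,G\rangle$. The solution with $\varphi(0)=1$ is a Gaussian characteristic function.

Since $\langle u,G\rangle=\langle y^i,Q_{ik}G^k\rangle$, the process $Q_{ik}G^k$ is Gaussian. The transform of $Q_{ik}$ has finitely many zeros on the circle, and these have no spectral mass. After centring, every sample of $G^k$ therefore lies in the closed linear span of $Q_{ik}G^k$. So $G^k$ is Gaussian.

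Finally, (A.4.1) with $x=0$ and $P=Q^\top$ gives $QC=CQ^\top$, where $C$ is the block diagonal covariance of $G$. The $(i,k)$ block of this equation is $Q_{ik}c_k=Q_{ki}^\top c_i$. □

## A.5 A flow that preserves a source with short memory

In this section, we prove Theorem 4.3.1. Let the first source have short memory, with score $\psi$. Denote the first two channels by $a$ and $b$. All partial derivatives below are taken in $a$, and we put $\partial_t^*f:=\partial_tf+\psi_tf$.

Given smooth, compactly supported functions $\theta$ on $\mathbb R$ and $\eta$ on $\mathbb R^4$, define
$$\phi_t:=\theta(b_t)\,\eta\big(a_t,a_{t+1},\psi_t(a),\psi_{t+1}(a)\big),\qquad\xi_t:=\partial_{t+1}^*\phi_t-\partial_{t-1}^*\phi_{t-1}.$$
We regard $\xi$ as a vector field that moves only the first channel. Since $\psi$ is a system and $\eta$ has compact support, $\xi$ is a bounded system. It is Lipschitz, and so has a global flow $\Phi^\lambda$.

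Each $\Phi^\lambda$ is a system, with inverse $\Phi^{-\lambda}$. To see this, measure derivatives of order $l$ in the norm
$$\sup_t\sum_{s_1,\dots,s_l}e^{c\operatorname{diam}\{t,s_1,\dots,s_l\}}\,|T_{ts_1\dots s_l}|.$$
These norms are submultiplicative under contraction of indices. For $c$ small, depending on $l$, they are uniformly bounded on the derivatives of $\xi$ up to order $l$. The $l$th variational equation is linear in the $l$th derivative of the flow, with a forcing term formed from lower derivatives. Gronwall's inequality then gives (2.1.1) by induction.

Let $f$ be a test function, and write $g:=f\circ\Phi^\lambda$. Integrating by parts with (2.1.2), we have
$$\frac{d}{d\lambda}\mathbf Ef(\Phi^\lambda(S))=\sum_t\mathbf E[\xi_t\partial_tg]=-\sum_t\mathbf E\big[\phi_t(\partial_{t+1}\partial_tg-\partial_t\partial_{t+1}g)\big]=0.$$
The flow therefore preserves the distribution of $S$, and its outputs are independent.

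It remains to choose $\theta$ and $\eta$. Take $\theta(0)=0$ and $\theta(1)=1$. Let $\eta$ vanish at the point $(0,0,\psi_0(0),\psi_1(0))$, with gradient $(0,1,0,0)$ there. When $b=0$, the flow is the identity. When $a=0$ and $b$ is the unit impulse at time zero, we have $\xi_0=1$. For small $\lambda>0$, the first output of $\Phi^\lambda$ thus depends on both $a$ and $b$. □

## A.6 Fractionally integrated sources

In this section, we prove Corollary 4.4.2. Choose $\gamma>1$ with $\gamma\le1+d_k$ for each positive $d_k$. Consider one source, and let $r$ and $h$ be the causal coefficient sequences of $(1-z)^d$ and $(1-z)^{-d}$. Then $S=h\varepsilon$ and $\varepsilon=rS$, where $h\in\ell^2$ and $|r_t|\le Cw_t$.

*Admissibility.* The source is a factor of an i.i.d. process, and so is weakly mixing. Since $hr=1$, we have
$$\partial_tf(S)=\sum_ur_{u-t}\,\partial_{\varepsilon_u}f(h\varepsilon).$$
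Integrating by parts in each innovation gives
$$\psi(a)=-r^\top V'(ra),\qquad H(a)\alpha=-r^\top\big(V''(ra)\cdot r\alpha\big),\tag{A.6.1}$$
where $V'$, $V''$ and the dot product act sample by sample. As $w*w\le Cw$, the source is admissible.

If $d=0$, the score is a system, and Theorem 4.3.1 applies. The same is true for any source of this form with $r\in\mathcal E$, which includes causal invertible ARMA sources. From now on, assume that every exponent is positive.

*Long reach.* Let $v$ be finitely supported, and suppose that $\alpha\in\mathcal E$ and $e:=H(v)\alpha\in\mathcal E$. By (A.6.1),
$$V''(rv)\cdot r\alpha=-h^\top e.$$
The right hand side decays exponentially as $t\to+\infty$, since $h$ is bounded and causal. As $V''((rv)_t)\to V''(0)\ne0$, the same is true of $r\alpha$. Since $r$ is causal, $r\alpha$ also decays exponentially as $t\to-\infty$. Thus $r\alpha\in\mathcal E$. But $r\notin\mathcal E$, so $\alpha=0$ by Lemma 3.1.1.

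*Sources that are mixed have Gaussian innovations.* Suppose that sources $i\neq k$ enter the same output of a system with independent outputs. Take $\Lambda$ and $A$ from Theorem 4.1.1, and let $\chi$ and $\widetilde H$ be the score and Hessian of $\Lambda(S)$. By (3.2.1), the Hessian of $A\Lambda(S)$ is $A^{-\top}\widetilde HA^{-1}$. Both Hessians are block diagonal, so for bounded $g$,
$$Q_{ki}(0)^\top\widetilde H_k(g^k)=\widetilde H_i(g^i)\,Q_{ik}(0).$$
The right hand side does not depend on $g^k$. The proof of Theorem 4.2.2 showed that $Q_{ki}(0)\neq0$, and a non-zero filter is injective on $\ell^1$. Hence $\widetilde H_k$ equals a constant matrix $\kappa$ on bounded signals, with $|\kappa_{ts}|\le Cw_{t-s}$.

We now drop the index $k$, and write $N:=D\Lambda$. Inverting (3.2.1) gives
$$\psi=N^\top(\chi\circ\Lambda-\beta),$$
where $\beta$ is a bounded system. On bounded signals, $\chi\circ\Lambda$ is bounded and has Jacobian $\kappa N$. Every term of $\partial_t\partial_{t'}\psi_s$ thus contains a factor that decays exponentially in the distance between two of the three indices. For bounded $a$, we conclude that
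$$\partial_{-T}\partial_{-2T}\psi_0(a)=O(e^{-cT}).$$

On the other hand, (A.6.1) gives
$$\partial_{-T}\partial_{-2T}\psi_0(a)=-\sum_{u\ge0}r_u\,r_{u+T}\,r_{u+2T}\,V'''((ra)_u).$$
For $t\ge1$ we have $r_{t+1}/r_t=(t-d)/(t+1)$, so $|r_t|$ decreases polynomially, and successive ratios tend to one. Dividing by $r_Tr_{2T}$, and using dominated convergence as $T\to\infty$, we find
$$\sum_{u\ge0}r_uV'''((ra)_u)=0.$$
By continuity this holds on all of $\Omega$. At $a=S$, it states that a sum of independent variables is constant. Hence $V'''$ is constant, and it must be zero because $V''$ is bounded. The innovations of source $k$ are therefore Gaussian, and by symmetry so are those of source $i$.

*Conclusion.* Both sources now have constant Hessians, so $\Lambda_i$ and $\Lambda_k$ are the identity. By Theorem 4.2.2, the ratio $|1-z|^{2(d_i-d_k)}$ of their spectra is meromorphic near the circle. Since $|2(d_i-d_k)|<1$, this forces $d_i=d_k$. Conversely, two Gaussian sources with the same exponent have proportional spectra, and so are twins. □
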